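\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\xibar}{\overline{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zout}{Z_{\mathrm{out}}}

\title{How Deep Can LIME See?\\ Two Depth Thresholds for Explaining Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Image classifiers are often explained by scoring superpixels, either with LIME or by summing integrated gradients. Garreau and Mardaoui (2021) proved that LIME is sound for linear models and shape detectors. They also observed that the two methods give similar answers on neural networks, and less so on complex ones. In this paper, we determine when these findings extend to deep convolutional networks with Gaussian weights, a normalized first layer, and infinitely many channels. For a ReLU network of depth $L$ and superpixels of side $h$, there are two thresholds. The linear surrogate of LIME is asymptotically exact if and only if $L\ll h^2$, whereas LIME agrees with integrated gradients if and only if $L\ll h^{2/3}$. In between, the network is additive over superpixels and LIME recovers their effects, yet integrated gradients are asymptotically uncorrelated with these effects. We give matching upper and lower bounds in every regime. The error of integrated gradients is a noise carried by the superpixel boundaries. It survives lazy training, and a change of integration path removes it.
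\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) turns an image into a score through many layers, and it is hard to tell which parts of the image produced that score. Some explanation methods erase parts of the image and watch the score change, like LIME \citep{ribeiro}. Others differentiate the score, like integrated gradients \citep{sundararajan}. Different methods often disagree \citep{krishna}, and a user holding two heat maps needs to know which one describes the model.

\citet{garreau} gave the first analysis of LIME for images. They computed its large-sample limit and checked that this limit is correct for shape detectors and linear models. They then found experimentally that, on neural networks, LIME resembles the sum of integrated gradients over each superpixel. The Jaccard index between the top five superpixels of the two methods was $0.99$ for one hidden layer, between $0.71$ and $0.81$ for small VGG networks, and $0.35$ for InceptionV3.

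This leaves two questions. Is the surrogate built by LIME a correct description of a \emph{deep} network? And when is it a sum of integrated gradients? We answer both for infinitely wide CNNs.

\paragraph{Contributions.} Write $L$ for the depth and $h$ for the side of a superpixel. We show that:
\begin{itemize}
\item for ReLU networks, \textbf{LIME is faithful exactly when $L\ll h^2$}, and it then agrees with the Shapley values;
\item \textbf{LIME and integrated gradients agree exactly when $L\ll h^{2/3}$}. The second error is always $L$ times the first, up to constants;
\item for other activations, the agreement threshold is \textbf{logarithmic in $h$, polynomial in $h$, or absent}, according to the value of one Gaussian integral;
\item the disagreement is due to \textbf{independent transfers of credit between nearby superpixels}, which disappear if neighboring superpixels are faded in one after the other;
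\item these transfers \textbf{survive lazy or Bayesian training} on up to $\exp(cL^{2/3})$ examples, whatever the labels.
\end{itemize}

\paragraph{Related work.}
\citet{agarwal} identify a Gaussian variant of LIME with SmoothGrad, and \citet{han} describe both families of methods as local function approximation. Path methods and Shapley values are known to coincide on additive models \citep[see][]{ward}. We know of no earlier result that quantifies the fidelity of LIME, or its agreement with integrated gradients, in terms of depth and superpixel size.

Our model is the Gaussian process limit of \citet{novak} and \citet{garriga}. The expansion of a compositional kernel into random products is due to \citet{daniely}, and \citet{liang} developed its link with branching processes. Proposition~\ref{prop:cloud} is the convolutional case of their idea. Several facts about random networks lie behind our exponents: the ordered and chaotic phases \citep{poole}, the polynomial collapse of correlations between them \citep{hayou}, the decorrelation of gradients with depth \citep{balduzzi}, and the $\sqrt L$ growth of the effective receptive field \citep{luo}. \citet{kapishnikov} observed that integrated gradients accumulate noise along the straight path, and proposed an adaptive path.

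\paragraph{Organization of the paper.}
Section~\ref{sec:setting} describes the setting and Section~\ref{sec:main} states the thresholds. Section~\ref{sec:why} explains where they come from. Section~\ref{sec:beyond} treats other paths and trained networks. All proofs are in the supplementary material.

\section{Explaining Convolutional Networks}\label{sec:setting}

The pixels form a square discrete torus with $D$ points, equipped with the sup distance $|\cdot|$. An image $x$ assigns a color $x_u\in[0,1]^3$ to each pixel $u$. We fix an image $\xi$ to explain, a replacement image $\xibar$, and a partition of the pixels into superpixels $J_1,\ldots,J_d$.

\subsection{Explanations}

For $z\in[0,1]^d$, let $x(z)$ be the image equal to $\xibar+z_j(\xi-\xibar)$ on $J_j$. Given a model $f$, set $F(z)=f(x(z))$. With bandwidth $\nu\in(0,\infty]$, LIME weights the binary masks according to the probability measure
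\[
\mu(z)\propto\exp\Bigl(-\frac{(1-\sqrt{\one^\top z/d})^2}{2\nu^2}\Bigr),\qquad z\in\{0,1\}^d .
\]
As the number of samples grows, its coefficients converge to the slope $\beta\in\mathbb R^d$ of the best affine approximation of $F$ in $L^2(\mu)$ \citep[Theorem~1]{garreau}. The sum of integrated gradients over $J_j$ is
\[
g_j=\int_0^1\partial_jF(t\one)\,\mathrm dt .
\]
For a random model, we measure the fidelity of LIME, its correlation with $g$, and its distance to $g$ by
\[
R^2=\frac{\E\Var_\mu(\beta^\top z)}{\E\Var_\mu(F(z))},\qquad
\rho=\frac{\E\ip{\beta}{g}}{(\E\norm\beta^2\,\E\norm g^2)^{1/2}},\qquad
\Delta=\frac{\E\norm{g-\beta}^2}{\E\norm\beta^2}.
\]

\subsection{The Network}

Each color $a$ is first mapped to the unit vector $e(a)=(a,1)/\sqrt{1+\norm a^2}$. At infinite width, this is equivalent to a $1\times1$ convolution with bias followed by layer normalization. Then come $L$ convolutions of size $3\times3$ with $w$ channels, and a linear readout:
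\begin{equation}\label{eq:net}
H^0_u=e(x_u),\qquad
H^\ell_u=\frac1{\sqrt w}\,\sigma\Bigl(\frac13\sum_{o\in\{-1,0,1\}^2}W^\ell_oH^{\ell-1}_{u+o}\Bigr),\qquad
f(x)=\frac1{\sqrt D}\sum_u\ip{W^{L+1}_u}{H^L_u}.
\end{equation}
All weights are independent standard Gaussians. The activation $\sigma$ is Lipschitz, piecewise $C^1$, not affine, and satisfies $\E\sigma(G)^2=1$ for a standard Gaussian $G$. By ReLU we mean $\sigma(t)=\sqrt2\max(t,0)$.

Let $p_k$ be the squared coefficients of $\sigma$ in the orthonormal Hermite basis. Set
\[
\kappa(t)=\sum_{k\ge0}p_kt^k,\qquad m=\kappa'(1)=\E\sigma'(G)^2 .
\]
When $w\to\infty$, $f$ converges in finite-dimensional distributions to the centered Gaussian process with covariance $K(x,x')=D^{-1}\sum_uK^L_u$, where
\begin{equation}\label{eq:kernel}
K^0_u=\ip{e(x_u)}{e(x'_u)},\qquad K^\ell_u=\kappa\Bigl(\frac19\sum_oK^{\ell-1}_{u+o}\Bigr)
\end{equation}
\citep{novak,garriga}. \textbf{From here on, $f$ denotes this process}, and derivatives are taken in mean square. Lemma~\ref{lem:width} shows that $R^2$, $\rho$, and $\Delta$ are the limits of their finite-width counterparts.

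\subsection{Assumptions}

We assume that, for an integer $h$ and constants $A,\gamma>0$:
\begin{itemize}
\item[(H1)] each superpixel fits in a square of $h\times h$ pixels;
\item[(H2)] for all $r\ge1$, the proportion of pixels within distance $r$ of another superpixel is at most $Ar/h$;
\item[(H3)] each $3\times3$ square contains a \emph{visible} pixel, that is, one with $\norm{\xi_u-\xibar_u}\ge\gamma$.
\end{itemize}
A square grid satisfies (H1) and (H2) with $A=4$. Assumption (H3) says that erasing a region changes it. The images are otherwise arbitrary.

The letters $c,C,C_0$ denote positive constants that depend only on $A,\gamma,\nu,\sigma$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. Throughout, we assume $h\ge C_0$ and $D\ge C_0h^2$, with $C_0$ large enough.

\section{Main Results}\label{sec:main}

\subsection{The Two Thresholds}

\begin{theorem}[Fidelity and agreement, ReLU networks]\label{th:main}
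Let $\sigma$ be the ReLU, let $C_0\le L\le D$, and set $\tau=\max\{\sqrt L/h,\;L/h^2\}$. Then $\rho>0$ and
\[
\frac1{R^2}-1\asymp\tau,\qquad\qquad \frac1{\rho^2}-1\asymp\Delta\asymp L\tau .
\]
The upper bounds on $R^{-2}-1$ and $\Delta$ also hold for $1\le L<C_0$.
\end{theorem}

Thus there are three regimes as $h\to\infty$:
\begin{center}
\begin{tabular}{lll}\toprule
Depth & Fidelity of LIME & Correlation with integrated gradients\\\midrule
$L\ll h^{2/3}$ & $R^2\to1$ & $\rho\to1$\\
$h^{2/3}\ll L\ll h^2$ & $R^2\to1$ & $\rho\asymp h^{1/2}L^{-3/4}\to0$\\
$h^2\ll L\le D$ & $R^2\asymp h^2/L\to0$ & $\rho\asymp h/L\to0$\\\bottomrule
\end{tabular}
\end{center}
The first row proves, for these networks, the link proposed by \citet{garreau}.

The second row is unexpected. The two methods coincide \emph{exactly} on any term of the readout whose receptive field lies inside one superpixel. When $L\ll h$, this covers all but a vanishing fraction of the terms. Nevertheless, as soon as $L\gg h^{2/3}$, \textbf{the remaining terms dominate integrated gradients while leaving LIME intact}. There is no ambiguity about the effect of erasing a superpixel in this regime, since $F$ is asymptotically affine on the masks.

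Although $\rho$ is defined through expectations, it also describes a single network. For fixed $L$ and $h$, the cosine between $\beta$ and $g$ differs from $\rho$ by $o(1)$ in probability as $D\to\infty$ (Lemma~\ref{lem:conc}).

\subsection{Other Activations}

\begin{theorem}[The three phases]\label{th:phases}
\leavevmode
\begin{enumerate}
\item[(i)] If $m<1$ and $\kappa''(1)<\infty$, then $\Delta\le C/h$ for every $L\ge1$.
\item[(ii)] If $m=1$ and, for some $\alpha\in(0,1]$ and $c_\sigma>0$,
\begin{equation}\label{eq:crit}
\kappa(1-t)-(1-t)\sim c_\sigma t^{1+\alpha}\quad\text{as }t\downarrow0,
\end{equation}
then Theorem~\ref{th:main} holds with $L\tau$ replaced by $L^{1/(2\alpha)}\tau$.
\item[(iii)] If $m>1$ and $\sum_{k\ge1}p_kk\log k<\infty$, then $\rho^{-2}-1\asymp\Delta\asymp m^{L/2}\sqrt L/h$ for $C_0\le L\le h/C_0$.
\end{enumerate}
\end{theorem}

For the ReLU, $\kappa(\cos t)=\cos t+(\sin t-t\cos t)/\pi$ \citep{cho}. Hence $m=1$ and $\alpha=1/2$, and Theorem~\ref{th:main} is a case of (ii). An activation with $m=1$ and bounded second derivative has $\alpha=1$, and its threshold is $L\asymp h$. In case (iii), which contains the centered ReLU, agreement is lost at depth $(2+o(1))\log h/\log m$.

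\section{Where the Thresholds Come From}\label{sec:why}

\subsection{Random Shape Detectors}

Place one particle at a uniform pixel $X_0$. At each generation, every particle is replaced by $k$ children with probability $p_k$, and each child takes an independent uniform step in $\{-1,0,1\}^2$. We call the list $X_1,\ldots,X_Z$ of positions in generation $L$ the \emph{cloud}. It may be empty, and it may contain repetitions. We say that it is \emph{cut} if it meets at least two superpixels.

\begin{proposition}[Cloud representation]\label{prop:cloud}
For all images $x,x'$, we have $K(x,x')=\E\prod_{a=1}^Z\ip{e(x_{X_a})}{e(x'_{X_a})}$.
\end{proposition}

The shape detectors of \citet{garreau} are products over the pixels of a fixed shape. Proposition~\ref{prop:cloud} says that \textbf{a deep CNN is an orthogonal sum of soft shape detectors, whose shapes are drawn by a branching random walk}. As in their work, LIME gives exponentially little weight to a shape spread over many superpixels. A nonempty ReLU cloud has diameter of order $\sqrt L$, which explains the threshold $h^2$.

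\subsection{Transfers Between Superpixels}

Define the mass of the cloud in $J_j$ and its total mass by
\[
s_j=\sum_{a:\,X_a\in J_j}\norm{\xi_{X_a}-\xibar_{X_a}}^2,\qquad S=\sum_js_j .
\]

\begin{proposition}[Law of integrated gradients]\label{prop:transfer}
For any image and any segmentation, $g$ has the law of $(\epsilon_j+\sum_{k\ne j}\zeta_{jk})_{j\le d}$. Here $\zeta_{kj}=-\zeta_{jk}$, the variables $\epsilon_j$ and $(\zeta_{jk})_{j<k}$ are independent centered Gaussians, and
\[
\sum_j\E\epsilon_j^2=\E\bigl(f(\xi)-f(\xibar)\bigr)^2,\qquad \E\zeta_{jk}^2\asymp\E\frac{s_js_k}{(1+S)^{3/2}} .
\]
\end{proposition}

Intuitively, $\zeta_{jk}$ is credit taken from one superpixel and given to another. These transfers cancel in $\sum_jg_j$, so \textbf{checking that the attributions sum to $f(\xi)-f(\xibar)$ cannot detect them}. A nonempty ReLU cloud has about $L^2$ particles. When it is cut, it contributes about $\sqrt S\approx L$ to $\norm g^2$, but a bounded amount to $\norm\beta^2$. It is cut with probability about $\sqrt L/h$, which gives the ratio $L^{3/2}/h$.

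\section{Other Paths and Trained Networks}\label{sec:beyond}

\subsection{Repairing Integrated Gradients}

A transfer requires two nearby superpixels to move at the same time. So suppose that the superpixels are given $r$ colors, with distinct superpixels of the same color at distance greater than $h$. Four colors suffice for a square grid with an even number of rows. Let $z^i(t)$ equal $1$ on the colors before $i$, $t$ on color $i$, and $0$ on later colors. For $J_j$ of color $i$, define
\[
\tilde g_j=\int_0^1\partial_jF(z^i(t))\,\mathrm dt .
\]
These scores still sum to $f(\xi)-f(\xibar)$. Let also $\phi$ be the vector of Shapley values of $F$ on $\{0,1\}^d$.

\begin{theorem}[Methods that agree with LIME]\label{th:repair}
Let $\sigma$ be the ReLU. Then
\[
\frac{\E\norm{\phi-\beta}^2}{\E\norm\beta^2}\le C\frac{\sqrt L}h\quad\text{if }1\le L\le h^2,
\qquad
\frac{\E\norm{\tilde g-\beta}^2}{\E\norm\beta^2}\le Cr\frac{\sqrt L}h\quad\text{if }1\le L\le\frac{h^2}{48\log h}.
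\]
\end{theorem}

So LIME is a sum of integrated gradients on almost the whole range where it is faithful, provided that the path is chosen properly.

\subsection{Trained Networks}

At infinite width, gradient flow on the square loss with data $(x_i,y_i)_{i\le n}$ produces the model
\begin{equation}\label{eq:trained}
\hat f(x)=f(x)+\sum_{i=1}^na_i(x)\,(y_i-f(x_i)),
\end{equation}
where the functions $a_i$ do not depend on $f$ \citep{lee}. A sample from the noiseless Bayesian posterior has the same form. Whenever the explanations of $\hat f$ are defined, they differ from those of $f$ by an affine function of the $f(x_i)$. Their variance across initializations is therefore at least the conditional variance below.

\begin{theorem}[Training does not remove the transfers]\label{th:train}
Let $\sigma$ be the ReLU and $\max(C_0,h^{2/3})\le L\le D$. Fix $\xibar$ and the superpixels. Let $\xi$ be independent of $f$, satisfy (H3) almost surely, and have independent pixels with $\E\norm{\xi_u-\E\xi_u}^2\ge\gamma^2$. Then, for any $n\le\exp(cL^{2/3})$ fixed images $x_1,\ldots,x_n$,
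\[
\E\sum_{j}\Var\bigl(g_j-\beta_j\mid\xi,f(x_1),\ldots,f(x_n)\bigr)\ge c\,\E\norm{g-\beta}^2 .
\]
The same lower bound holds with $g_j$ in place of $g_j-\beta_j$ on the left.
\end{theorem}

One may think of $\xi$ as a fixed scene observed with sensor noise. Conditioning cannot increase the variance of $\beta$. Hence, for any labels, \textbf{the posterior variance of integrated gradients is at least $cL\tau$ times that of LIME}, on average over $\xi$. Note that Theorem~\ref{th:train} does not bound the correlation after training, since training may add a large common signal to both explanations.

\section{Conclusion}

We determined, up to constants, the fidelity of LIME and its agreement with integrated gradients for wide ReLU CNNs. LIME is faithful as long as the superpixels are larger than the effective receptive field. Integrated gradients along the straight path fail much earlier, because of noise at the superpixel boundaries.

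The analysis has limits. It concerns infinite width, unit stride, a normalized first layer, and a linear readout. It uses exact integrals and the large-sample limit of LIME, and the constants are not optimized. The comparison with the experiments of \citet{garreau} is therefore qualitative. Finding the thresholds with pooling, and after feature learning, is left for future work.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2021)]{agarwal} S. Agarwal, S. Jabbari, C. Agarwal, S. Upadhyay, Z. S. Wu, and H. Lakkaraju. Towards the unification and robustness of perturbation and gradient based explanations. \emph{ICML}, 2021.
\bibitem[Balduzzi et al.(2017)]{balduzzi} D. Balduzzi et al. The shattered gradients problem: If resnets are the answer, then what is the question? \emph{ICML}, 2017.
\bibitem[Cho and Saul(2009)]{cho} Y. Cho and L. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
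\bibitem[Daniely et al.(2017)]{daniely} A. Daniely, R. Frostig, V. Gupta, and Y. Singer. Random features for compositional kernels. Preprint, 2017.
\bibitem[Garreau and Mardaoui(2021)]{garreau} D. Garreau and D. Mardaoui. What does LIME really see in images? \emph{ICML}, 2021.
\bibitem[Garriga-Alonso et al.(2019)]{garriga} A. Garriga-Alonso, C. E. Rasmussen, and L. Aitchison. Deep convolutional networks as shallow Gaussian processes. \emph{ICLR}, 2019.
\bibitem[Han et al.(2022)]{han} T. Han, S. Srinivas, and H. Lakkaraju. Which explanation should I choose? \emph{NeurIPS}, 2022.
\bibitem[Hayou et al.(2019)]{hayou} S. Hayou, A. Doucet, and J. Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.
\bibitem[Kamath et al.(2020)]{kamath} P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. \emph{COLT}, 2020.
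\bibitem[Kapishnikov et al.(2021)]{kapishnikov} A. Kapishnikov et al. Guided integrated gradients: An adaptive path method for removing noise. \emph{CVPR}, 2021.
\bibitem[Kesten and Stigum(1966)]{kesten} H. Kesten and B. P. Stigum. A limit theorem for multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem[Krishna et al.(2022)]{krishna} S. Krishna et al. The disagreement problem in explainable machine learning: A practitioner's perspective. arXiv:2202.01602, 2022.
\bibitem[Lalley and Shao(2015)]{lalley} S. P. Lalley and Y. Shao. On the maximal displacement of critical branching random walk. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem[Lee et al.(2019)]{lee} J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.
\bibitem[Liang and Tran-Bach(2020)]{liang} T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767, 2020.
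\bibitem[Luo et al.(2016)]{luo} W. Luo, Y. Li, R. Urtasun, and R. Zemel. Understanding the effective receptive field in deep convolutional neural networks. \emph{NeurIPS}, 2016.
\bibitem[Novak et al.(2019)]{novak} R. Novak et al. Bayesian deep convolutional networks with many channels are Gaussian processes. \emph{ICLR}, 2019.
\bibitem[Owen(1972)]{owen} G. Owen. Multilinear extensions of games. \emph{Management Science}, 18, 1972.
\bibitem[Poole et al.(2016)]{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem[Ribeiro et al.(2016)]{ribeiro} M. T. Ribeiro, S. Singh, and C. Guestrin. ``Why should I trust you?'' Explaining the predictions of any classifier. \emph{KDD}, 2016.
\bibitem[Slack(1968)]{slack} R. S. Slack. A branching process with mean one and possibly infinite variance. \emph{Z. Wahrsch. Verw. Gebiete}, 9, 1968.
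\bibitem[Sundararajan et al.(2017)]{sundararajan} M. Sundararajan, A. Taly, and Q. Yan. Axiomatic attribution for deep networks. \emph{ICML}, 2017.
\bibitem[Ward et al.(2020)]{ward} G. Ward, S. Kamkar, and J. Budzik. An exploration of the influence of path choice in game-theoretic attribution algorithms. arXiv:2007.04169, 2020.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large Supplementary material\end{center}

\section*{Organization of the supplementary material}

Section~\ref{app:cloud} computes both explanations for a fixed cloud and proves Propositions~\ref{prop:cloud} and~\ref{prop:transfer}. Section~\ref{app:brw} estimates how the random cloud meets the superpixels. The theorems are proved in Section~\ref{app:proofs}. Section~\ref{app:tech} treats finite width and concentration.

\section{Study of a single cloud}\label{app:cloud}

\subsection{Reduction to clouds}

\begin{proof}[Proof of Proposition~\ref{prop:cloud}]
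Consider the expected product for a walk started at $u$ and run for $\ell$ generations. It equals $K^0_u$ when $\ell=0$. Conditioning on the first generation shows that it satisfies the recursion~\eqref{eq:kernel}. It remains to average over $u$.
\end{proof}

Let $\mathcal H$ be the orthogonal sum of the spaces $(\mathbb R^4)^{\otimes Z}$ over the countably many clouds, each weighted by its probability. By Proposition~\ref{prop:cloud}, the map $f(x)\mapsto(\bigotimes_ae(x_{X_a}))_{\text{clouds}}$ extends to a linear isometry from the closed span of the values of $f$ into $\mathcal H$. After reordering the factors, the component of $F(z)$ on a given cloud is
\[
\Phi(z)=\bigotimes_{j=1}^d\Phi_j(z_j),\qquad \Phi_j(t)=\bigotimes_{a:\,X_a\in J_j}e\bigl(x(t\one)_{X_a}\bigr).
\]
Each factor is a unit vector orthogonal to its derivative, and $e$ is $1$-Lipschitz. Thus $\norm{\Phi_j'}^2\le s_j\le3Z$. Since $\E Z=m^L<\infty$, dominated convergence shows that $F$ is $C^1$ in mean square and can be differentiated cloud by cloud.

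Let $b_j$ and $I_j$ be the vectors obtained by applying to $\Phi$ the linear formulas that define $\beta_j$ and $g_j$. Write $\ip bI=\sum_j\ip{b_j}{I_j}$, and similarly for norms. By the isometry, \emph{every second moment of $(\beta,g)$ is the expectation over the cloud of the same expression in $(b,I)$}.

Let $N$ be the number of superpixels in which the cloud occupies a visible pixel, and set
\[
k_j(t,t')=\ip{\Phi_j(t)}{\Phi_j(t')},\qquad y_j=1-k_j(0,1),\qquad Y=\sum_jy_j,\qquad T=\frac{\sum_{j\ne k}s_js_k}{(1+S)^{3/2}} .
\]
Fix a pixel $u$ and let $r=\norm{\xi_u-\xibar_u}$. The point $e(x(t\one)_u)$ moves along a great circle, with angle $\varphi(t)$. Since $1\le1+\norm a^2\le4$ on $[0,1]^3$, differentiating $e$ gives $r/4\le\varphi'\le r$. Moreover $\ip{e(a)}{e(a')}\ge1/4$ for all colors. Hence, for $t>t'$, the quantity $\tan(\varphi(t)-\varphi(t'))$ lies between $r(t-t')/4$ and $4r(t-t')$. As $k_j$ is a product of terms $\cos(\varphi(t)-\varphi(t'))$, for all $t\ne t'$ we obtain
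\begin{equation}\label{eq:logder}
\frac{s_j}{16}\le-\frac{\partial_t\log k_j(t,t')}{t-t'}\le4s_j,\qquad
\mathrm e^{-2s_j(t-t')^2}\le k_j(t,t')\le\mathrm e^{-s_j(t-t')^2/32}.
\end{equation}
In particular, $k_j(t,1)$ is nondecreasing in $t$, $k_j(t,0)$ is nonincreasing, $y_j\in[0,1]$, and
\begin{equation}\label{eq:YN}
Y\ge8c_0N,\qquad\text{where } c_0=(1-\mathrm e^{-\gamma^2/32})/8 .
\end{equation}

\subsection{Integrated gradients}

\begin{lemma}[Integrated gradients of a cloud]\label{lem:ig}
\leavevmode
\begin{enumerate}
\item[(i)] For $j\ne k$, $-\ip{I_j}{I_k}\asymp s_js_k(1+S)^{-3/2}$. For all $j$, $\sum_k\ip{I_j}{I_k}\ge0$.
\item[(ii)] $cT\le\norm I^2\le2+CT$. If the integral defining $I$ is restricted to an interval of length $\varepsilon$, the upper bound becomes $2+C\varepsilon T$.
\item[(iii)] For every $j$, $T\le2\sqrt{S-s_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ne k$,
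\[
\ip{I_j}{I_k}=\iint\partial_t\log k_j(t,t')\;\partial_{t'}\log k_k(t,t')\prod_ik_i(t,t')\,\mathrm dt\,\mathrm dt'.
\]
By Eq.~\eqref{eq:logder} and the symmetry of $k_k$, minus the integrand lies between $cs_js_k(t-t')^2\mathrm e^{-2S(t-t')^2}$ and $Cs_js_k(t-t')^2\mathrm e^{-S(t-t')^2/32}$. Integrating gives the first claim. On an interval of length $\varepsilon$, it gives the upper bound $C\varepsilon s_js_k(1+S)^{-3/2}$.

Next, $\sum_kI_k=\Phi(\one)-\Phi(0)$, so
\[
\sum_k\ip{I_j}{I_k}=\int_0^1\Bigl(\partial_tk_j(t,1)\prod_{i\ne j}k_i(t,1)-\partial_tk_j(t,0)\prod_{i\ne j}k_i(t,0)\Bigr)\mathrm dt\ge0 .
\]
For (ii), write $\norm I^2=\norm{\sum_jI_j}^2-\sum_{j\ne k}\ip{I_j}{I_k}$. On any interval, the first term is the squared distance between two unit vectors with positive inner product, so it is at most $2$. Finally, (iii) follows from $\sum_{i\ne k}s_is_k\le S^2-s_j^2\le2S(S-s_j)$.
\end{proof}

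\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Take $\E\zeta_{jk}^2=-\E[g_jg_k]$ and $\E\epsilon_j^2=\sum_k\E[g_jg_k]$. These numbers are nonnegative by Lemma~\ref{lem:ig}(i), and the resulting Gaussian vector has the covariance of $g$. We conclude with Lemma~\ref{lem:ig}(i) and $\sum_jg_j=f(\xi)-f(\xibar)$.
\end{proof}

\subsection{LIME}

The vectors $\Phi_j^\pm=(\Phi_j(1)\pm\Phi_j(0))/2$ are orthogonal. On binary masks,
\[
\Phi(z)=\sum_{Q\subseteq\{1,\ldots,d\}}\chi_Q(z)\hat\Phi(Q),\qquad \chi_Q(z)=\prod_{j\in Q}(2z_j-1),
\]
where $\hat\Phi(Q)$ has the factor $\Phi_j^-$ for $j\in Q$ and $\Phi_j^+$ otherwise. The $\hat\Phi(Q)$ are orthogonal, and their squared norms form a product probability measure:
\begin{equation}\label{eq:lambda}
\lambda(Q)=\prod_{j\in Q}\frac{y_j}2\prod_{j\notin Q}\Bigl(1-\frac{y_j}2\Bigr)\le\mathrm e^{-Y/2}\prod_{j\in Q}y_j .
\end{equation}

\begin{lemma}[LIME of a cloud]\label{lem:lime}
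If the cloud is not cut, then $b=I$ and $\norm b^2=2Y$. For every cloud,
\[
\norm b^2+|\ip bI|\le C\mathrm e^{-c_0N}\one_{Z>0},\qquad \ip bI\ge-Cd^{-1/2}\mathrm e^{-c_0N}\one_{Z>0}.
\]
\end{lemma}

\begin{proof}
If the cloud lies in $J_j$, then $\Phi$ depends only on $z_j$ and is affine on binary masks. So $b_j=I_j=2\Phi_j^-$ and the other coordinates vanish. This includes the empty cloud.

Let $B$ be the linear map sending a function on $\{0,1\}^d$ to its LIME slope. The density of $\mu$ with respect to the uniform measure lies between $1/\omega$ and $\omega=\mathrm e^{1/(2\nu^2)}$. Hence $\norm{BF}^2\le4\omega\Var_\mu(F)$, and $B$ has norm at most $2\omega$ on $L^2$ of the uniform measure. Since its rank is at most $d$, we get $\sum_Q\norm{B\chi_Q}^2\le4\omega^2d$. By permutation symmetry,
\[
\norm{B\chi_Q}^2\le4\omega^2d\Big/\binom d{|Q|}.
\]
Let $b^\infty_j=2\hat\Phi(\{j\})$. Then $\norm{b^\infty}^2\le4Y\mathrm e^{-Y/2}$. As $B$ is exact on affine functions, only the sets with $|Q|\ge2$ contribute to $b-b^\infty$. Maclaurin's inequality $\sum_{|Q|=k}\prod_{j\in Q}y_j\le\binom dk(Y/d)^k$ and Eq.~\eqref{eq:lambda} give
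\[
\norm{b-b^\infty}^2\le4\omega^2d\,\mathrm e^{-Y/2}\sum_{k=2}^d(Y/d)^k\le\frac{8\omega^2}d\,Y^2(1+Y)\,\mathrm e^{-Y/2},
\]
where we treated $Y\le d/2$ and $Y>d/2$ separately.

Let $\Pi_j$ be the orthogonal projection on the span of $\Phi_j^\pm$, and let $\Pi=\bigotimes_j\Pi_j$. By monotonicity,
\[
|\ip{\Phi_j'(t)}{\Phi_j^\pm}|\le\tfrac12\bigl(\partial_tk_j(t,1)-\partial_tk_j(t,0)\bigr),
\]
and the right side integrates to $y_j$. If $y_j=0$ then $I_j=0$. Otherwise,
\[
\norm{\Pi I_j}\le\int_0^1\norm{\Pi_j\Phi_j'}\,\mathrm dt\le y_j\bigl(\sqrt{2/y_j}+\sqrt2\bigr)\le\sqrt{8y_j}.
\]
The coordinates of $b$ and $b^\infty$ lie in the range of $\Pi$. Therefore $|\ip bI|\le\sqrt{8Y}\norm b$ and $|\ip{b-b^\infty}I|\le\sqrt{8Y}\norm{b-b^\infty}$. Finally,
\[
\ip{b_j^\infty}{I_j}=2\int_0^1\ip{\Phi_j'(t)}{\Phi_j^-}\prod_{i\ne j}\ip{\Phi_i(t)}{\Phi_i^+}\,\mathrm dt\ge0 .
\]
These estimates give both inequalities with $\mathrm e^{-Y/8}$ in place of $\mathrm e^{-c_0N}$, and Eq.~\eqref{eq:YN} concludes.
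\end{proof}

\section{Study of the branching random walk}\label{app:brw}

Let $Z_\ell$ be the size of generation $\ell$, and set
\[
q_\ell=\Pp(Z_\ell>0),\qquad \eta=\min(1,\sqrt L/h),\qquad\theta=\min(1,h^2/L).
\]
Note that $\tau=\eta/\theta$. The root, the genealogical tree, and the steps are independent. Let $\delta(u)$ be the distance from $u$ to the other superpixels. By (H2), $\Pp(\delta(X_0)\le r)\le Ar/h$ for all $r\ge0$. We also use the following standard bound, obtained by Fourier inversion in each coordinate:
\begin{equation}\label{eq:local}
\text{for $1\le\ell\le D$, a walk of at least $\ell$ steps ends at any given pixel with probability at most $C/\ell$.}
\end{equation}

\subsection{General activations}

Let $\Zout$ be the number of particles of the cloud outside the superpixel of $X_0$. By Lemma~\ref{lem:ig}(iii),
\begin{equation}\label{eq:Tout}
\one_{\mathrm{cut}}+T\le C\sqrt{\Zout}.
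\end{equation}

\begin{lemma}[Particles that leave]\label{lem:out}
For any event $\mathcal A$ determined by the tree and the steps,
\[
\E\bigl[\sqrt{\Zout}\,\one_{\mathcal A}\bigr]\le C\eta\,m^{L/2}\,\Pp(\mathcal A,\,Z>0)^{1/2}.
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality, $\E[\Zout\mid X_0]\le4m^L\mathrm e^{-\delta(X_0)^2/(2L)}$. Apply the Cauchy--Schwarz inequality conditionally on $X_0$. Then integrate by parts to get $\E\,\mathrm e^{-\delta(X_0)^2/(4L)}\le\min(1,A\sqrt{\pi L}/h)$.
\end{proof}

\begin{lemma}[Distant relatives]\label{lem:pair}
Let $C_0\le L\le D$ and condition on the tree. Take two particles of the cloud whose parents are at distance at least $L$ in the tree. With probability at least $c\eta$, they occupy visible pixels of different superpixels.
\end{lemma}

\begin{proof}
For each pixel $u$, use (H3) to choose a visible pixel $u^*$ with $|u^*-u|\le1$. Label $u$ by the superpixel of $u^*$. By (H1), pixels at distance greater than $h+1$ have different labels.

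Fix a shift $v\ne0$, and let $P(v)$ be the proportion of pixels $u$ such that $u$ and $u+v$ have different labels. If $|v|>h+1$, then $P(v)=1$. Otherwise, let $k$ be the least integer with $k|v|>h+1$. Since $k|v|\le2h+2\le\sqrt D/2$, the label changes somewhere along $u,u+v,\ldots,u+kv$, for every $u$. So $P(v)\ge1/k$. In both cases, $P(v)\ge\min(1,|v|/(4h))$.

The first parent has a uniform position, independent of the displacement $v$ between the parents. By Eq.~\eqref{eq:local}, $|v|\ge c\sqrt L$ with probability at least $1/2$. Thus the parents have different labels with probability at least $c\eta$. Both children then step to the chosen visible pixels with probability $1/81$.
\end{proof}

\subsection{The critical case}

In this section, $m=1$ and Eq.~\eqref{eq:crit} holds. The function $\Psi(t)=1-\kappa(1-t)$ is increasing and concave, and $q_{\ell+1}=\Psi(q_\ell)$. The function $t-\Psi(t)$ is increasing, and $t-\Psi(t)\asymp t^{1+\alpha}$ on $[0,1]$.

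The theorem of \citet{slack} states that $q_\ell\sim(\alpha c_\sigma\ell)^{-1/\alpha}$, and that $q_\ell Z_\ell$ given $Z_\ell>0$ converges in law to the distribution on $(0,\infty)$ with Laplace transform $1-t(1+t^\alpha)^{-1/\alpha}$. Consequently,
\begin{gather}
q_\ell\asymp(\ell+1)^{-1/\alpha}\quad\text{and}\quad q_\ell-q_{\ell+1}\asymp\frac{q_\ell}{\ell+1}\qquad\text{for all }\ell\ge0,\label{eq:q}\\
\Pp(c\le q_\ell Z_\ell\le C\mid Z_\ell>0)\ge1/2\qquad\text{for all large }\ell.\label{eq:yaglom}
\end{gather}
For $\ell\le L$, let $M_\ell$ be the number of particles of generation $L-\ell$ that have descendants in the cloud. Given $Z_{L-\ell}$, it is binomial with success probability $q_\ell$. Hence
\begin{equation}\label{eq:M}
\E(1-t)^{M_\ell}=1-\Psi^{\circ(L-\ell)}(tq_\ell).
\end{equation}

\begin{lemma}[Probability of a cut]\label{lem:cut}
For all $L\ge1$, $\Pp(\mathrm{cut})\le Cq_L\eta$.
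\end{lemma}

\begin{proof}
We bound the maximal displacement through its nonlinear recursion, as in \citet{lalley}. Run the walk on $\mathbb Z^2$ from the origin. Let $U_\ell(r)$ be the probability that some particle of generation $\ell$ has first coordinate at least $r$. Then $U_0(r)=\one_{r\le0}$ and $U_{\ell+1}=\Psi(\overline{U_\ell})$, where the bar denotes the average over $r-1,r,r+1$.

Let $V(r)=(1+\max(r,0)/a)^{-2/\alpha}$, with $a\ge1$. For $r\ge1$, convexity and Taylor's formula give $V\le\overline V\le V+Ca^{-2}V^{1+\alpha}$. Therefore
\[
\Psi(\overline V)\le\overline V-c\overline V^{1+\alpha}\le V
\]
once $a$ is a large constant. For $r\le0$, the inequality $\Psi(\overline V)\le V$ is trivial. By induction, $U_\ell\le V$ for all $\ell$.

Let $\mathcal R$ be the largest displacement in the cloud, with $\mathcal R=0$ if the cloud is empty. By symmetry, $\Pp(\mathcal R\ge r)\le\min(q_L,Cr^{-2/\alpha})$. Splitting the sum over $r$ at $\sqrt L$ gives $\E\mathcal R\le Cq_L\sqrt L$. A cut requires $\delta(X_0)\le\mathcal R$, so $\Pp(\mathrm{cut})\le A\,\E\mathcal R/h$. Also $\Pp(\mathrm{cut})\le q_L$.
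\end{proof}

\begin{lemma}[Large cuts]\label{lem:low}
For $C_0\le L\le D$, we have $\Pp(N\ge2)\ge cq_L\eta$ and $\E T\ge c\sqrt{q_L}\,\eta$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil L/2\rceil$. Consider the event that $M_\ell=2$ and that each of the two surviving families has between $c/q_L$ and $C/q_L$ members in the cloud. By Eqs.~\eqref{eq:q} and~\eqref{eq:yaglom}, $Z_{L-\ell}\asymp1/q_\ell$ with probability at least $cq_L$. Given this, $M_\ell=2$ with probability at least $c$. By Eq.~\eqref{eq:yaglom} again, both families then have the required size with probability at least $1/4$.

So this event has probability at least $cq_L$, and it depends only on the tree. On it, $S\le C/q_L$, and Lemma~\ref{lem:pair} applies to each of the at least $c/q_L^2$ pairs with one member in each family. One pair gives the first claim. Summing over the pairs gives $\E T\ge cq_L\cdot q_L^{-2}\eta\gamma^4\cdot q_L^{3/2}$.
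\end{proof}

\begin{lemma}[Clouds that meet few superpixels]\label{lem:few}
For $1\le L\le D$ and any integer $k\ge1$,
\[
\Pp(Z>0,\,N\le k)\le Ck^{1+\alpha}q_Lh^2/L .
\]
The number $N_{\mathrm{pix}}$ of distinct pixels in the cloud satisfies the same bound with $h=1$.
\end{lemma}

\begin{proof}
Let $\ell=C_1kh^2$, with $C_1$ a large integer. If $\ell>L$, the claim is trivial. Otherwise, for each of the $M_\ell$ surviving particles, select one descendant in the cloud by a rule that depends only on the tree. Given the tree and the positions in generation $L-\ell$, the selected particles are independent. Each lands on a visible pixel with probability at least $1/9$. By Eq.~\eqref{eq:local}, each lands in a given superpixel with probability at most $Ch^2/\ell\le1/(18k)$.

Reveal them one at a time. As long as at most $k$ superpixels have been counted, each adds a new one with probability at least $1/18$. With $t=1/(36k)$, Markov's inequality applied to $\exp(-\mathrm{Bin}/k)$ gives
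\[
\Pp(N\le k\mid M_\ell)\le\Pp\bigl(\mathrm{Bin}(M_\ell,1/18)\le k\mid M_\ell\bigr)\le\mathrm e\,(1-t)^{M_\ell}.
\]
By Eq.~\eqref{eq:q}, there is an integer $r\le Ck^\alpha\ell$ with $q_{\ell+r}\le tq_\ell$. Eq.~\eqref{eq:M} then yields
\[
\E\bigl[(1-t)^{M_\ell}\one_{M_\ell\ge1}\bigr]=q_L-\Psi^{\circ(L-\ell)}(tq_\ell)\le q_L-q_{L+r}\le Crq_L/L .
\]
For $N_{\mathrm{pix}}$, repeat the argument with single pixels as superpixels, all declared visible.
\end{proof}

\begin{lemma}[Clouds inside one superpixel]\label{lem:one}
For all $L\ge1$, $\Pp(\text{not cut},\,N=1)\ge cq_L\theta$.
\end{lemma}

\begin{proof}
Let $\ell=\min(L,\lfloor c_1h^2\rfloor)$ with $c_1$ small. Since $h\ge C_0$, we have $\ell\ge1$. By concavity, $q_i-q_{i+1}\le\Psi'(q_i)(q_{i-1}-q_i)$. Differentiating Eq.~\eqref{eq:M} at $t=1$ gives
\[
\Pp(M_\ell=1)=q_\ell\prod_{i=\ell}^{L-1}\Psi'(q_i)\ge q_\ell\,\frac{q_{L-1}-q_L}{q_{\ell-1}-q_\ell}\ge cq_L\frac\ell L .
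\]
Given $M_\ell=1$, the cloud is a cloud of depth $\ell$, with a uniform root, conditioned to be nonempty. It occupies a visible pixel with probability at least $1/9$. By Lemma~\ref{lem:cut}, it is cut with probability at most $C\sqrt\ell/h\le1/18$.
\end{proof}

\section{Study of $\beta$ and $g$}\label{app:proofs}

\subsection{Proof of Theorems~\ref{th:main} and~\ref{th:phases}}

\begin{lemma}[From clouds to explanations]\label{lem:assemble}
Suppose that two positive numbers $P$ and $V$ satisfy
\[
\Pp(\text{not cut},\,N=1)\ge cP,\qquad\E[\mathrm e^{-c_0N}\one_{Z>0}]\le CP,\qquad\E T\ge cV,\qquad\E\sqrt{\Zout}\le CV .
\]
If $1/d$ and $\Pp(\mathrm{cut})/V$ are below a small enough constant, then
\[
\E\norm\beta^2\asymp P,\qquad\E\norm{g-\beta}^2\asymp V,\qquad\rho>0,\qquad\rho^{-2}-1\asymp\Delta\asymp V/P .
\]
The bounds $\E\norm\beta^2\ge cP$ and $\E\norm{g-\beta}^2\le CV$ use only the first and fourth hypotheses.
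\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lime} and Eq.~\eqref{eq:YN}, the uncut clouds contribute the same amount, at least $cP$, to each of $\E\norm\beta^2$, $\E\ip\beta g$, and $\E\norm g^2$. The same lemma bounds the first two quantities by $CP$. It also shows that the cut clouds contribute at least $-Cd^{-1/2}P$ to $\E\ip\beta g$. Thus $\E\norm\beta^2\asymp\E\ip\beta g\asymp P$.

By Lemmas~\ref{lem:ig} and~\ref{lem:lime} and Eq.~\eqref{eq:Tout}, $\norm{I-b}^2\le C(\one_{\mathrm{cut}}+T)\le C\sqrt{\Zout}$. Conversely, for $|t|\ge1/2$,
\[
\E\norm{\beta-tg}^2\ge\E\bigl[(\norm I^2/8-\norm b^2)\one_{\mathrm{cut}}\bigr]\ge c\,\E T-C\,\Pp(\mathrm{cut})\ge cV .
\]
Hence $\E\norm{g-\beta}^2\asymp V$. Since $\E\norm g^2\ge c\,\E T$, we also get $\E\norm g^2\asymp P+V$, and so $\rho^2\asymp P/(P+V)$.

For $|t|\le1/2$, the uncut clouds give $\E\norm{\beta-tg}^2\ge cP$. Therefore
\[
1-\rho^2=\min_t\frac{\E\norm{\beta-tg}^2}{\E\norm\beta^2}\asymp\min(1,V/P).
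\]
Dividing by $\rho^2$ concludes.
\end{proof}

By (H1), $d\ge D/h^2\ge C_0$, so the condition on $d$ always holds.

\paragraph{Case (ii), and Theorem~\ref{th:main}.}
Take $P=q_L\theta$ and $V=\sqrt{q_L}\,\eta$. The first, third, and fourth hypotheses are Lemmas~\ref{lem:one}, \ref{lem:low}, and~\ref{lem:out}. For the second, the expectation is at most $q_L$. By Lemma~\ref{lem:few}, it is also at most
\[
\sum_{k\ge1}\mathrm e^{-c_0(k-1)}\,\Pp(Z>0,\,N\le k)\le Cq_Lh^2/L .
\]
By Lemma~\ref{lem:cut}, $\Pp(\mathrm{cut})/V\le C\sqrt{q_L}$, which is small for $L\ge C_0$. Hence
\[
\rho^{-2}-1\asymp\Delta\asymp q_L^{-1/2}\eta/\theta\asymp L^{1/(2\alpha)}\tau .
\]

We turn to $R^{-2}-1$, which is the expected residual variance of the surrogate divided by its expected explained variance. Since $\mu$ is comparable to the uniform measure, the denominator is of order $\E\norm\beta^2\asymp q_L\theta$, and the numerator is of order $\E\sum_{|Q|\ge2}\lambda(Q)$. This sum is at most $\one_{\mathrm{cut}}$. It is at least $y_jy_k/4$ for any $j\ne k$, hence at least $c\one_{N\ge2}$. By Lemmas~\ref{lem:cut} and~\ref{lem:low}, its expectation is of order $q_L\eta$. So $R^{-2}-1\asymp\tau$. The upper bounds on $R^{-2}-1$ and $\Delta$ did not use $L\ge C_0$.

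\paragraph{Case (iii).}
Take $P=1$ and $V=m^{L/2}\sqrt L/h$. By the theorem of \citet{kesten}, $Z_\ell/m^\ell$ converges almost surely to a finite limit that is positive with positive probability. In particular $q_L\ge c$. Since $\Pp(\mathrm{cut})\le AL/h$, we have $\Pp(\text{not cut},\,N=1)\ge q_L/9-AL/h\ge c$, and $\Pp(\mathrm{cut})/V$ is small. The second hypothesis is trivial and the fourth is Lemma~\ref{lem:out}.

For the third, fix $k\ge2$ with $p_k>0$. With probability at least $c$, the root has $k$ children and each has between $cm^L$ and $Cm^L$ descendants in the cloud. Lemma~\ref{lem:pair} applies to pairs descending from different children. This gives $\E T\ge cm^{2L}\eta\,m^{-3L/2}=cV$.

\paragraph{Case (i).}
The expected number of ordered pairs of distinct particles whose last common ancestor lives in generation $L-\ell$ is $\kappa''(1)m^{L+\ell-2}$. Thus $\E Z^2\le Cm^L$, and $q_L\ge(\E Z)^2/\E Z^2\ge cm^L$. Such a pair lies in different superpixels with probability at most $A\ell/h$. So the number $Z_{\mathrm{split}}$ of ordered pairs in different superpixels satisfies $\E Z_{\mathrm{split}}\le Cm^L/h$.

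Now $\norm{I-b}^2\le C(\one_{\mathrm{cut}}+T)\le CZ_{\mathrm{split}}$, while $\E\norm b^2\ge c(q_L/9-\E Z_{\mathrm{split}})\ge cm^L$. Hence $\Delta\le C/h$. \qed

\subsection{Proof of Theorem~\ref{th:repair}}

Here $\E\norm\beta^2\ge cq_L$ and $q_L\asymp L^{-2}$. On an uncut cloud, the components of $\phi$ and $\tilde g$ both equal $b$.

The Shapley vector is the integral over $p\in(0,1)$ of the vector of mean marginal contributions under i.i.d.\ Bernoulli$(p)$ masks \citep{owen}. Since $\norm{\Phi(z)}=1$, Bessel's inequality bounds the norm of this vector by $(p(1-p))^{-1/2}$ on any cloud. So the component of $\phi$ has norm at most $\pi$, and $\E\norm{\phi-\beta}^2\le C\,\Pp(\mathrm{cut})$. Lemma~\ref{lem:cut} gives the first claim.

While color $i$ moves, the factors $\Phi_j$ of the other colors are constant unit vectors. Thus Lemma~\ref{lem:ig} applies to the part of the cloud that has color $i$. Let $Z_{\mathrm{far}}$ count the particles at distance greater than $h/2$ from $X_0$. All other particles of color $i$ lie in a single superpixel. By Lemma~\ref{lem:ig}(ii) and (iii), the component of $\tilde g$ has squared norm at most $r(2+C\sqrt{Z_{\mathrm{far}}})$. The Cauchy--Schwarz and Hoeffding inequalities give $\E\sqrt{Z_{\mathrm{far}}}\le2\sqrt{q_L}\,\mathrm e^{-h^2/(16L)}$. With Lemma~\ref{lem:cut},
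\[
\frac{\E\norm{\tilde g-\beta}^2}{\E\norm\beta^2}\le Cr\Bigl(\frac{\sqrt L}h+L\,\mathrm e^{-h^2/(16L)}\Bigr).
\]
The last term is at most $1/h$ when $L\le h^2/(48\log h)$. \qed

\subsection{Proof of Theorem~\ref{th:train}}

We use a dimension argument, in the spirit of lower bounds for kernel methods \citep[e.g.,][]{kamath}. Given $\xi$, a conditional variance is a squared distance in $\mathcal H$ to the span of the $n$ training images. For a $d$-tuple $U$ of elements of $\mathcal H$ that depends on $\xi$, write $\norm U_*^2=\E_\xi\sum_j\norm{U_j}_{\mathcal H}^2$. Set $V=\sqrt{q_L}\,\eta$. We have shown that $\E\norm{g-\beta}^2\asymp V$, and $V\ge cL^{-2}$ because $L\ge h^{2/3}$.

\emph{Step 1: wide clouds carry the noise.} Let $k=\lfloor c_1L^{2/3}\rfloor$ and $\mathcal G=\{\mathrm{cut},\,N_{\mathrm{pix}}>k\}$. This set of clouds does not depend on $\xi$. By Eq.~\eqref{eq:Tout} and Lemmas~\ref{lem:out} and~\ref{lem:few},
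\[
\E[T\one_{N_{\mathrm{pix}}\le k}]\le CV(k^{3/2}/L)^{1/2}.
\]
For $c_1$ small, Lemmas~\ref{lem:ig} and~\ref{lem:low} therefore give $\norm{I\one_{\mathcal G}}_*^2\ge c_2V$ for some constant $c_2$.

Split $I\one_{\mathcal G}=U^0+U$, where $U^0$ integrates over $[0,\varepsilon]$ and $U$ over $[\varepsilon,1]$. By Lemmas~\ref{lem:ig}, \ref{lem:lime}, \ref{lem:out}, and~\ref{lem:cut},
\[
\norm{U^0}_*^2+\norm{b\one_{\mathcal G}}_*^2\le C(\sqrt{q_L}+\varepsilon)V .
\]
Fix a small constant $\varepsilon$ and take $C_0$ large, so that both norms are at most $\sqrt{c_2V}/8$. Then $\norm U_*\ge\frac78\sqrt{c_2V}$.

\emph{Step 2: different images give almost orthogonal noise.} Let $\xi'$ be an independent copy of $\xi$, with masked images $x'(z)$. For a cloud in $\mathcal G$, let $\Gamma$ be the $d\times d$ matrix of inner products between the components of $U(\xi)$ and $U(\xi')$ on that cloud. By Lemma~\ref{lem:ig}, $\norm\Gamma_{\mathrm F}\le C\sqrt Z$. The inner products between values of $e$ are at least $1/4$ and have bounded derivatives, so the product rule also gives
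\[
\norm\Gamma_{\mathrm F}\le CZ^2\iint_{[\varepsilon,1]^2}\prod_{a=1}^Z\ip{e(x(t\one)_{X_a})}{e(x'(t'\one)_{X_a})}\,\mathrm dt\,\mathrm dt' .
\]
The angle between $e(a)$ and $e(a')$ is at least $\norm{a-a'}/4$, so $\ip{e(a)}{e(a')}\le1-\norm{a-a'}^2/48$. For $t\ge\varepsilon$, independence gives $\E\norm{x(t\one)_u-x'(t'\one)_u}^2\ge\varepsilon^2\gamma^2$. Keep one factor for each distinct pixel. As the pixels are independent, the product has expectation at most $\mathrm e^{-ck}$, and so has its square. Using $\min(a,b)\le a^{2/3}b^{1/3}$, we obtain
\[
\bigl(\E_{\xi,\xi'}\norm\Gamma_{\mathrm F}^2\bigr)^{1/2}\le C\min\bigl(Z^{1/2},Z^2\mathrm e^{-ck/2}\bigr)\le CZ\mathrm e^{-ck/6}.
\]
Consider the operator $\Theta=\E_\xi\sum_jU_j\otimes U_j$ on $\mathcal H$. Its squared Hilbert--Schmidt norm is $\E_{\xi,\xi'}\norm{\E_{\mathrm{cloud}}[\Gamma\one_{\mathcal G}]}_{\mathrm F}^2$. By Minkowski's inequality and $\E Z=1$, we get $\norm\Theta_{\mathrm{op}}\le C\mathrm e^{-ck/6}$.

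\emph{Step 3: conclusion.} Restriction to $\mathcal G$ is an orthogonal projection of $\mathcal H$, so it can only decrease distances. Let $\Pi$ be the orthogonal projection on the span of the restricted training images. Then
\[
\norm{\Pi U}_*^2=\operatorname{tr}(\Pi\Theta)\le Cn\,\mathrm e^{-ck/6}\le c_2V/64,
\]
provided that $C_0$ is large and the constant in the bound on $n$ is small. By the triangle inequality,
\[
\norm{(\mathrm{Id}-\Pi)\bigl((I-b)\one_{\mathcal G}\bigr)}_*\ge\norm U_*-\norm{\Pi U}_*-\norm{U^0}_*-\norm{b\one_{\mathcal G}}_*\ge\tfrac12\sqrt{c_2V}.
\]
This is the claim for $g-\beta$. Omitting $b$ gives the claim for $g$. \qed

\section{Technical results}\label{app:tech}

\begin{lemma}[Finite width]\label{lem:width}
For the network~\eqref{eq:net}, with derivatives computed by the chain rule, the joint second moments of $g$ and $(F(z))_{z\in\{0,1\}^d}$ converge as $w\to\infty$ to those of the Gaussian process.
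\end{lemma}

\begin{proof}
Fix $z,z',j,k$. Let $\Gamma^\ell_u$ be the Gram matrix of $H^\ell_u(z)$, $\partial_jH^\ell_u(z)$, $H^\ell_u(z')$, and $\partial_kH^\ell_u(z')$. Given the previous layers, the $w$ channels of the corresponding pre-activations are i.i.d.\ Gaussian with covariance $\frac19\sum_o\Gamma^{\ell-1}_{u+o}$. Thus $\Gamma^\ell_u$ is conditionally an average of $w$ i.i.d.\ matrices.

Since $\sigma$ is Lipschitz, induction on $\ell$ bounds $\Gamma^\ell_u$ in $L^2$, uniformly in $w,z,z'$, and its expected conditional variance is $O(1/w)$. Since $\sigma'$ is bounded and almost everywhere continuous, the conditional mean is continuous in the covariance wherever both pre-activations have unit variance. By induction, $\Gamma^\ell_u$ converges in $L^1$ to the solution of a deterministic recursion.

If $P(z)$ is a Gaussian process with unit variance that is differentiable in mean square, then $\sigma(P)$ has mean-square derivative $\sigma'(P)\partial_jP$. So the entries of that solution are $K^\ell_u$ and its corresponding derivatives. The second moments of $F$ and its derivatives are the entries of $D^{-1}\sum_u\E\Gamma^L_u$. Dominated convergence along the path concludes.
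\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
If $m=1$, then $\norm\beta^2$, $\norm g^2$, and $\ip\beta g$ have variance at most $Ch^2/D$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance of the Gaussian vector $(\beta,g)$. Each variance is at most $2\norm\Sigma_{\mathrm{op}}\operatorname{tr}\Sigma$. Let $\beta^\infty$ be the LIME vector for $\nu=\infty$. Both $\E g_j^2$ and $\E(\beta_j^\infty)^2$ are at most $\E s_j\le3|J_j|/D$. The covariance of $g$ is diagonally dominant by Lemma~\ref{lem:ig}(i), and that of $\beta^\infty$ is diagonal. The proof of Lemma~\ref{lem:lime} gives $\E\norm{\beta-\beta^\infty}^2\le C/d\le Ch^2/D$. Hence $\norm\Sigma_{\mathrm{op}}\le Ch^2/D$ and $\operatorname{tr}\Sigma\le C$.
\end{proof}

\end{document}
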